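# EXPLANATION-ASSISTED LEARNING WITH A PARTLY HIDDEN HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A provider that remembers the training history can choose valid explanations that make learning impossible, already at latent VC dimension two. We determine how much of that history must be hidden to restore learning. A partial order specifies which examples each explanation may depend on. For every such order and every VC dimension $\beta\ge2$, we identify the worst-case minimax error up to factors depending only on $\beta$. It is the reciprocal of a parameter measuring how evenly the antichains of size $\beta+1$ can be spread. Two exact thresholds follow. Dividing the data among $\beta+1$ annotators who do not communicate restores the memoryless dependence on accuracy and confidence, while $\beta$ annotators can prevent learning. Hiding only the latest $\beta$ records also restores learning, and hiding fewer does not. In this second protocol, the optimal error from $m$ records is of order $m^{-1/\beta}$.

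## 1 INTRODUCTION

The value of a correct explanation depends on how it was chosen. Anonymous (2026) establishes this in a model where an input is a *bag* of instances, labeled positive when it meets an unknown set $G$. Each positive training bag is explained by a *witness*, one of its members that lies in $G$. Let $\beta$ bound the VC dimension of the possible sets $G$. If the provider of witnesses is memoryless, $O((\beta+\log(1/\delta))/\epsilon)$ records suffice. If it is *causal*, meaning that it can consult all earlier records, no bound in terms of $\beta,\epsilon,\delta$ exists once $\beta\ge2$.

Consider someone organizing the annotation. Erasing an annotator's memory after every record may be impractical. Two weaker measures are available: divide the bags among several annotators who work separately, or delay the release of completed records to a shared log. Under either measure, a witness can still depend on a constant fraction of the data. We ask:

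> *Which records must be hidden from one another for witnesses to guarantee learning, and what rate does each pattern of concealment allow?*

Annotators may know the target and the distribution, agree on a strategy beforehand, and share randomness. Only their access to the training bags is restricted.

### 1.1 Our contributions

Throughout, $\beta\ge2$.

- **The rate for every visibility order.** We define the antichain spread $\kappa(P)$ of a partial order $P$ on the records. The minimax error is $\Theta_\beta(1/\kappa(P))$, with no logarithmic gap and no dependence on bag size (Section 3).
- **Exact thresholds.** Learning is guaranteed with $\beta+1$ separate annotators or a delay of $\beta$ records. Neither number can be reduced. At the critical delay, the sample complexity is $\Theta_\beta(\epsilon^{-\beta}\log(1/\delta))$ (Corollary 3.2).
- **A criterion for the memoryless rate.** Error $O(1/m)$ is attainable exactly when $\beta+1$ random records are mutually invisible with probability bounded away from zero (Corollary 3.3).

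Anonymous (2026) closes by asking which limits on history dependence retain the memoryless rate. The last result answers this for all limits given by a visibility order.

### 1.2 Related work

**Witnesses and adaptive data.** The closest work is Anonymous (2026), which treats the memoryless and causal protocols. Its positive causal results use VC dimension one, finite Littlestone dimension, or linear structure. Ours hold for every VC class and restrict the protocol instead. Hanneke et al. (2026) obtain a higher power of $1/\epsilon$ when a demonstrator selects among several correct answers. Their demonstrator is memoryless, and their exponent is the number of correct answers. Larsen et al. (2026) and Blanc & Valiant (2024) study adaptive adversaries that change the sample, whereas our bags remain i.i.d.

**Learning-theoretic tools.** Our potential function is modeled on the shattering probabilities of Hanneke (2012) and Goel et al. (2023). Recursive voting, analyzed on the error regions of earlier predictors, follows Simon (2015) and Hanneke (2016). We control false positives with the bootstrap argument of Montasser (2026), which rests on Aden-Ali et al. (2024).

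**Combinatorial tools.** Spread distributions and their dual covers come from the study of thresholds (Talagrand, 2010; Frankston et al., 2021). Our lower bound takes from Anonymous (2026) the idea of witnesses that are nested along one history and jointly revealing across histories. We implement it for arbitrary orders using replicated secret sharing (Ito et al., 1987).

## 2 PROBLEM FORMULATION

### 2.1 Bags and witnesses

The learner knows a finite universe $R$ and a nonempty family $\mathcal G\subseteq2^R$ with $\mathrm{VC}(\mathcal G)\le\beta$. An unknown $G\in\mathcal G$ assigns the label $h_G(A)=\mathbf 1\{A\cap G\ne\varnothing\}$ to each bag $A\subseteq R$. The learner receives labeled bags $A_1,\dots,A_m$, drawn independently from an unknown distribution $D$. Each positive one comes with a witness $W_t\in A_t\cap G$. The error of a predictor is $\mathrm{err}(\hat h)=\Pr_{A\sim D}[\hat h(A)\ne h_G(A)]$, averaged over any prediction randomness.

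### 2.2 Visibility orders

A *visibility order* is a partial order $P=([m],\preceq)$, fixed in advance and known to the learner. A provider *respects* $P$ if

$$W_t=f_t\big(G,D,\xi,(A_s)_{s\preceq t}\big),$$

where the seed $\xi$ is independent of the bags and of the learner's coins. By transitivity, the provider at $t$ can recompute the witness of every $s\preceq t$. A chain gives the causal protocol, and memoryless providers respect every order. The two measures from the introduction are:

- **$N$ annotators in rotation:** $s\prec t$ if $s<t$ and $s\equiv t\pmod N$.
- **Delay $w$:** $s\prec t$ if $t-s>w$.

The worst-case minimax error is

$$\mathcal E_\beta(P)=\sup_{\mathcal G:\,\mathrm{VC}(\mathcal G)\le\beta}\ \inf_{\text{learner}}\ \sup_{G,\,D,\ \text{provider respecting }P}\mathbb E\,\mathrm{err}(\hat h).$$

The *sample complexity* of a protocol is the least $m\ge1$ at which every such family has a learner guaranteeing error at most $\epsilon$ with probability at least $1-\delta$.

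### 2.3 Antichain spread

Put $k=\beta+1$. A *$k$-antichain* is a set of $k$ pairwise incomparable records. For $Q\subseteq[m]$, let $\kappa(Q)$ be the largest $\kappa\ge1$ for which some random $k$-antichain $X\subseteq Q$ satisfies

$$\Pr[F\subseteq X]\le\kappa^{-|F|}\qquad\text{for every }F\text{ with }|F|\le\beta. \tag{1}$$

The maximum exists by compactness. Set $\kappa(Q)=1$ if $Q$ has no $k$-antichain, and write $\kappa(P)=\kappa([m])$. Summing (1) over singletons shows that $\kappa(Q)\le|Q|$ for nonempty $Q$.

## 3 THE MINIMAX RATE OF A VISIBILITY ORDER

**Theorem 3.1 (Rate for every order).** *For each $\beta\ge2$ there is a constant $C_\beta$ such that every visibility order satisfies*

$$\frac1{32(\beta+1)\,\kappa(P)}\ \le\ \mathcal E_\beta(P)\ \le\ \frac{C_\beta}{\kappa(P)}.$$

*If $P$ has no $(\beta+1)$-antichain, then $\mathcal E_\beta(P)=1/2$.*

The assumption $\beta\ge2$ is needed: at dimension one, the rate is $\Theta(1/m)$ even for a chain (Anonymous, 2026, Theorem 3.1).

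**Corollary 3.2 (Annotators and delays).** *For $0<\epsilon\le1/10$ and $0<\delta\le1/4$, the sample complexities are those in Table 1.*

| Protocol | Range | Sample complexity |
|---|---|---|
| $N$ annotators | $N\le\beta$ | $\infty$ |
| $N$ annotators | $N\ge\beta+1$ | $\Theta_\beta\big(\epsilon^{-1}\log(1/\delta)\big)$ |
| Delay $w$ | $w<\beta$ | $\infty$ |
| Delay $w$ | $w\ge\beta$ | $\Theta_\beta\big((\epsilon^{-1}+w^{1-\beta}\epsilon^{-\beta})\log(1/\delta)\big)$ |

Table 1: Worst-case sample complexities. The constants do not depend on $N$ or $w$.

Let $\tau(P)$ be the least number of records whose deletion leaves a union of $\beta$ chains.

**Corollary 3.3 (Learnability and the memoryless rate).** *Let $P_m$ be an order on $[m]$ for each $m$. As $m\to\infty$:*

*(a) $\mathcal E_\beta(P_m)\to0$ if and only if $\tau(P_m)\to\infty$.*

*(b) $\mathcal E_\beta(P_m)=O(1/m)$ if and only if $P_m$ has $\Omega(m^{\beta+1})$ antichains of size $\beta+1$.*

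## 4 A LOWER BOUND FROM SECRET SHARING

A *blocker* is a family $\mathcal F$ of nonempty subsets of $[m]$, each of size at most $\beta$, such that every $k$-antichain contains a member. Let $\theta(\eta)$ be the probability that a random subset, containing each record independently with probability $\eta$, contains no member of $\mathcal F$.

**Proposition 4.1 (Blockers hide labels).** *For every blocker, $0<\eta\le1$ and integer $q>m$, there are a family of VC dimension at most $\beta$, a bag distribution, a prior on targets and a deterministic provider respecting $P$ such that every learner satisfies*

$$\mathbb E\,\mathrm{err}(\hat h)\ge\theta(\eta)\,\frac\eta2\Big(1-\frac mq\Big),\qquad \Pr\Big[\mathrm{err}(\hat h)\ge\frac\eta2\Big(1-\frac mq\Big)\Big]\ge\frac{\theta(\eta)}2 .$$

### 4.1 One pad for each history

We write the labels of $q$ designated bags as a sum of random pads, indexed by possible histories. A witness discloses the pad of every history that its provider can rule out. The pad of the actual history is never disclosed, so it masks the unseen labels.

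For example, take one record, two designated bags, and label vector $u_0+u_1+u_2$. A witness for the first bag discloses $u_0,u_2$. A witness for the second discloses $u_0,u_1$. Each leaves the other bag's label uniform, but together they identify the target. The latter property keeps the VC dimension small.

### 4.2 The target family and provider

**Pads.** Call a word $\omega\in\{0,\dots,q\}^m$ *safe* if its set of nonzero positions contains no member of $\mathcal F$. The zero word is safe. A pad vector $u$ assigns $u_\omega\in\mathbb F_2^q$ to each safe word. Put $S(u)=\sum_\omega u_\omega$.

**Instances and bags.** A *view at $t$* is a word $\pi\in\{0,\dots,q\}^{\{s:\,s\preceq t\}}$ with $\pi_t\ne0$. Let $\Omega(\pi)$ be the set of safe words that disagree with $\pi$ somewhere. Create an instance $r(t,\pi,z)$ for every record $t$, view $\pi$ at $t$, and $z\in(\mathbb F_2^q)^{\Omega(\pi)}$. The designated bag $B_i$ consists of all instances with $\pi_t=i$.

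**Targets.** The target $G_u$ contains $r(t,\pi,z)$ exactly when

$$z=u|_{\Omega(\pi)}\quad\text{and}\quad S(u)_{\pi_s}=1\ \text{ for every }s\preceq t\text{ with }\pi_s\ne0. \tag{2}$$

Then $h_{G_u}(B_i)=S(u)_i$. Indeed, (2) requires $S(u)_i=1$ for any member of $B_i$, and a view with one nonzero entry requires no other label.

**Provider.** Define the actual word by $\omega_s=i$ if $A_s=B_i$ and this bag is positive, and $\omega_s=0$ otherwise. When $\omega_t\ne0$, let $\pi$ be the restriction of $\omega$ to $\{s:s\preceq t\}$ and return $r(t,\pi,u|_{\Omega(\pi)})$. On other positive bags, return the first legal instance in a fixed order. This provider is legal and respects $P$.

Appendix A bounds the VC dimension, proves Proposition 4.1, and obtains a suitable blocker by linear programming duality.

## 5 AN OPTIMAL LEARNER FOR EVERY ORDER

### 5.1 Dividing an order into phases

Say that $Q$ *precedes* $Q'$ if no $s\in Q'$ and $t\in Q$ satisfy $s\preceq t$. The sets are then disjoint, and the witnesses in $Q$ do not depend on the bags in $Q'$. An arbitrary chronological cut can destroy all large antichains, for instance when annotators work one after another. A suitable cut loses only a constant factor of spread.

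**Lemma 5.1 (Ordered splitting).** *For every $L$ there is $a_L=a_L(\beta)\ge2$ with the following property. If $\kappa(Q)>a_L$, then $Q$ has subsets $Q_1,\dots,Q_L$ such that $Q_i$ precedes $Q_j$ whenever $i<j$, and $\kappa(Q_i)\ge\kappa(Q)/a_L$ for all $i$.*

### 5.2 The learning algorithm

If $\kappa(P)\le a_2$, any predictor will do. Otherwise, use Lemma 5.1 to obtain a set $Q_0$ preceding a set $Z$. Only bags and labels are used from $Z$.

**Base predictors.** For $E\subseteq[m]$, let $V(E)$ be the set of targets containing all witnesses from $E$. Draw $|Z|$ records from $Z$ uniformly with replacement, and take the first member of $V(E)$ disjoint from every negative bag drawn. Such a member exists because $G$ is one. Let $\nu_E$ be its distribution over the resampling.

For any distribution $\nu$ on targets, write $\nu(r)=\Pr_{H\sim\nu}[r\in H]$ and

$$g_\nu(A)=\mathbf 1\{\nu(r)\ge1/k\text{ for some }r\in A\}.$$

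**Recursive vote.** If $\kappa(Q)\le a_3$, set $x_{E,Q}=g_{\nu_E}$. Otherwise, split $Q$ into $Q_1,Q_2,Q_3$ by Lemma 5.1 and set

$$x_{E,Q}=\tfrac12\,x_{E,Q_1}+\tfrac12\,x_{E\cup Q_2,\,Q_3}. \tag{3}$$

All splits depend only on $P$. The recursion terminates because the parts are proper subsets. The learner predicts positive on $A$ exactly when $x_{\varnothing,Q_0}(A)\ge1/4$.

### 5.3 Proof sketch: progress from a missing pattern

The $k$ witnesses of an antichain $X$ are not shattered, so some membership pattern is impossible. If the impossible pattern has its ones at $F$, then the witnesses from $F$ force at least one of the other witnesses into the target. But they were chosen without seeing the other bags. What they force must therefore hold for a corresponding fraction of fresh bags.

To make progress on a region $U$, only the records in $F$ need to land in $U$. There are at most $\beta$ of them, which explains both the range of $F$ in (1) and the exponent in Table 1.

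**Lemma 5.2 (Coverage of a fixed region).** *For each $\gamma>0$ there is $b_\gamma=b_\gamma(\beta)$ with the following property. Fix the provider's seed. Let $Q\subseteq[m]$, let $U$ be a set of positive bags determined by the training bags outside $Q$, and let $\nu$ be any data-dependent distribution on $V(Q)$. Then*

$$\mathbb E\,D\{A\in U:g_\nu(A)=0\}\le\gamma\,\mathbb E\,D(U)+b_\gamma/\kappa(Q).$$

In (3), the witnesses from $Q_2$ thus make the second vote cover most of what the first vote misses. The labels in $Z$ control false positives. Appendix B gives the full argument.

### 5.4 Separate annotators: an explicit bound

For separate annotators, a simpler learner has small constants at the price of a logarithm. It also tolerates annotators who read their entire batch before answering.

**Proposition 5.3 (Unequal batches with foresight).** *Partition the records into $N\ge\beta+1$ fixed nonempty batches, and let each witness depend on all bags of its own batch but no others. Let $m'$ count the records outside the $\beta$ largest batches. A deterministic learner satisfies, with probability at least $1-\delta$,*

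$$\mathrm{err}(\hat h)\le\frac{2\big(\beta\log(em/\beta)+\log(1/\delta)\big)}{m'}.$$

## 6 CONCLUSION AND DISCUSSION

**Designing an annotation protocol.** Separation and delay both restore learnability, at different costs. A fixed number of separate annotators recovers the rate $1/m$. A delayed shared log recovers it only when the delay is proportional to $m$.

**Scope and limitations.** The bounds are worst-case over families, and a particular family may be easier. Witnesses are exact, and visibility is transitive and known. The lower bound uses enormous bags. The learners are not computationally efficient, and our $C_\beta$ grows very quickly with $\beta$.

**Open questions.** Can $C_\beta$ be made polynomial in $\beta$? What replaces antichain spread when visibility is not transitive?

### AI use statement

An AI system developed the proofs and wrote this paper. The proofs have not been independently or mechanically verified.

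## SUPPLEMENTARY MATERIAL

Appendices A and B prove the two halves of Theorem 3.1. Appendix C derives the corollaries, and Appendix D proves Proposition 5.3.

## A PROOFS FOR THE LOWER BOUND

*Proof of Proposition 4.1.* Use the construction of Section 4.2.

**VC dimension.** Suppose that $k\ge3$ instances are shattered, and let $G_u$ contain all of them. No proper subset of these instances can determine the pad vector, since two different targets contain that subset.

If two of their views disagree at a common position, every safe word disagrees with at least one of the two. By (2), those two instances determine all pads, a contradiction. So the views agree wherever they overlap.

Suppose two of the instances have records $s\preceq t$ and views $\pi,\pi'$. Then $\pi$ is a restriction of $\pi'$, so $\Omega(\pi)\subseteq\Omega(\pi')$. Both codes are restrictions of $u$, and the label conditions for $\pi'$ include those for $\pi$. Every target containing the second instance therefore contains the first, contradicting shattering.

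Hence the records form a $k$-antichain, which contains some $F\in\mathcal F$. A word agreeing with all views at $F$ is nonzero on $F$ and so is unsafe. The instances at $F$ therefore determine all pads. Since $|F|<k$, this is again a contradiction.

**Hidden labels.** Give each $B_i$ probability $\eta/q$, and give the empty bag probability $1-\eta$. Draw $u$ uniformly. With probability $\theta(\eta)$, the set of positions holding designated bags contains no member of $\mathcal F$. Fix such a bag sequence. The actual word $\omega$ is then safe for every $u$.

Let $v\in\mathbb F_2^q$ indicate the unseen designated bags. Add $v$ to the pad $u_\omega$. This flips all unseen labels and preserves all observed ones, so it preserves $\omega$. It also preserves every witness, because $\omega\notin\Omega(\pi)$ for each actual view $\pi$.

This operation pairs the pad vectors into pairs with identical transcripts. For any predictor, the two errors in a pair sum to at least the mass of the unseen designated bags, which is at least $\eta(1-m/q)$. Both inequalities follow. □

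*Proof of the lower bound in Theorem 3.1.* If there is no $k$-antichain, take $\mathcal F=\varnothing$, $\eta=1$ and $q\to\infty$. This gives $\mathcal E_\beta(P)\ge1/2$, and guessing attains $1/2$.

Otherwise put $\kappa=\kappa(P)$, and let $F$ range over sets of size $1,\dots,\beta$. Maximize the total of nonnegative weights $\mu(X)$ on $k$-antichains, subject to $\sum_{X\supseteq F}\mu(X)\le(2\kappa)^{-|F|}$. The optimum is below one, since otherwise normalizing would give spread $2\kappa$. By duality, there are $y_F\ge0$ with

$$\sum_{F\subseteq X}y_F\ge1\ \text{ for every $k$-antichain }X,\qquad\sum_Fy_F(2\kappa)^{-|F|}<1.$$

Let $\mathcal F=\{F:y_F\ge(2k)^{-|F|}\}$. This is a blocker, because an antichain containing no member would have $\sum_{F\subseteq X}y_F\le(1+\frac1{2k})^k-1<1$. For $\eta=1/(8k\kappa)$,

$$\sum_{F\in\mathcal F}\eta^{|F|}\le\sum_Fy_F(2k\eta)^{|F|}=\sum_Fy_F(4\kappa)^{-|F|}\le\frac12.$$

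Thus $\theta(\eta)\ge1/2$. Proposition 4.1 with $q\to\infty$ gives $\mathcal E_\beta(P)\ge\eta/4$. □

## B PROOFS FOR THE UPPER BOUND

Condition on the seed $\xi$ throughout, so that the provider is deterministic.

### B.1 Ordered splitting

*Proof of Lemma 5.1.* Put $M=(2\beta+1)L$. Choose an integer $n=n(\beta,L)$ such that

$$2kn\,e^{-2n^{1/3}}\le\frac16,\qquad\frac{64k^2M^2}n\le\frac16,\qquad\beta(2n^{2/3}+3)<\frac n{4M}. \tag{4}$$

Set $a_L=\max\{6kn^2,8M\}$, and suppose $\kappa=\kappa(Q)>a_L$. Draw $X_1,\dots,X_n$ independently from a distribution satisfying (1), and let $\Sigma$ be their union.

**Ordering by expected height.** For $t\in Q$, let $h(t)$ be the largest size of a chain in $\{s\in\Sigma:s\preceq t\}$, and let $\bar h(t)=\mathbb Eh(t)$. A chain meets each $X_i$ at most once. Hence $0\le h\le n$, and changing one $X_i$ changes $h(t)$ by at most one. Elements of $\Sigma$ with the same value of $h$ form an antichain.

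Since $\bar h$ is monotone, $Q$ has a linear extension along which $\bar h$ is nondecreasing. Give $t$ the weight $\Pr[t\in X_1]\le1/\kappa$. The total weight is $k$, so we can cut the extension into $M$ consecutive intervals, each of weight at least

$$\frac kM-\frac1\kappa\ge\frac{\beta+7/8}M.$$

Call an interval *narrow* if $\bar h$ varies on it by at most $n/(2\beta L)$. The variations sum to at most $n$, so at least $M-2\beta L=L$ intervals are narrow. Earlier intervals precede later ones. It remains to bound the spread of a narrow interval $I$.

**An antichain inside $I$.** Each of the following events fails with probability at most $1/6$.

1. *The $X_i$ are pairwise disjoint.* Any two meet with probability at most $k/\kappa$.
2. *Every $t\in\Sigma$ has $|h(t)-\bar h(t)|\le n^{2/3}+1$.* To handle $t\in X_i$, replace $X_i$ by an independent copy in the definition of $h$. This changes $h$ by at most one and makes it independent of $X_i$. Now apply McDiarmid's inequality and a union bound over $kn$ elements.
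3. *$\sum_i|X_i\cap I|\ge(\beta+3/4)n/M$.* The mean is at least $(\beta+7/8)n/M$ and the variance is at most $nk^2$, so Chebyshev's inequality applies.

Suppose all three hold. Then $|\Sigma\cap I|\ge(\beta+3/4)n/M$, while $h$ takes at most $n/(2\beta L)+2n^{2/3}+3$ values on $\Sigma\cap I$. Because $n/(2L)=(\beta+1/2)n/M$, the last inequality in (4) shows that some value is taken more than $\beta$ times. Thus $\Sigma\cap I$ contains a $k$-antichain with probability at least $1/2$.

**Its spread.** Condition on this event and select such an antichain $X$. For $1\le|F|\le\beta$, a union bound over assignments of the elements of $F$ to the $X_i$ gives $\Pr[F\subseteq\Sigma]\le(n/\kappa)^{|F|}$. Hence $\Pr[F\subseteq X]\le(2n/\kappa)^{|F|}$, and $\kappa(I)\ge\kappa/(2n)\ge\kappa/a_L$. □

### B.2 Coverage

*Proof of Lemma 5.2.* Choose $L$ with $(\beta^28^k/L)^{1/(2k)}\le\gamma$, and set $b_\gamma=a_L$. Condition on the bags outside $Q$, which fixes $U$ and $\alpha=D(U)$. If $\alpha\le a_L/\kappa(Q)$, there is nothing to prove. Otherwise Lemma 5.1 gives $Q_1,\dots,Q_L$ with $\alpha\kappa(Q_i)>1$.

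**A potential.** Call a tuple of positive bags *avoidable in* $V\subseteq\mathcal G$ if, however one instance is selected from each bag, some member of $V$ omits all the selected instances. Positive bags are nonempty, so subtuples of avoidable tuples are avoidable.

Let $\rho_j(V)$ be the probability that $j$ independent draws from $D(\cdot\mid U)$ are avoidable in $V$. Shrinking $V$ cannot increase it. Put

$$V_i=V(Q_1\cup\dots\cup Q_i),\qquad d_i=\sum_{j=1}^\beta\big(\rho_j(V_{i-1})-\rho_j(V_i)\big),$$

with $V_0=\mathcal G$. Then $d_i\ge0$ and $\sum_id_i\le\beta$.

**One antichain.** Let $\mathbb E_i$ denote expectation given all bags outside $Q_i$. These bags determine $V_{i-1}$. For $F\subseteq Q_i$, let $\chi_F$ indicate that $A_t\in U$ for all $t\in F$. Fix a $k$-antichain $X\subseteq Q_i$.

Suppose $\chi_X=1$ and $(A_t)_{t\in X}$ is avoidable in $V_{i-1}$. Some membership pattern on $(W_t)_{t\in X}$ is not realized in $V_{i-1}$. This follows from the VC bound if the witnesses are distinct, and is immediate otherwise. Let $F$ be the positions of its ones and $J=X\setminus F$.

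The set $J$ is nonempty because $G$ contains all witnesses. The set $F$ is nonempty by avoidability. The tuple $(A_t)_{t\in J}$ is avoidable in $V_{i-1}$, but the selection $(W_t)_{t\in J}$ shows that it is not avoidable in $V_{i-1}\cap V(F)$.

For each fixed $F$, the bags in $J$ are independent of the bags and witnesses in $F$, since $X$ is an antichain. A union bound over $F$ gives

$$\alpha^k\rho_k(V_{i-1})\le\sum_{\varnothing\ne F\subsetneq X}\alpha^{|J|}\,\mathbb E_i\Big[\chi_F\big(\rho_{|J|}(V_{i-1})-\rho_{|J|}(V_{i-1}\cap V(F))\big)\Big]. \tag{5}$$

Each difference in (5) is at most $d_i$, because $V_i\subseteq V_{i-1}\cap V(F)$.

**Averaging over antichains.** Let $\mu$ attain $\kappa(Q_i)$ and put

$$Y=\sum_X\mu(X)\sum_{\varnothing\ne F\subsetneq X}\alpha^{-|F|}\chi_F.$$

Dividing (5) by $\alpha^k$ and averaging gives $\rho_k(V_{i-1})\le\mathbb E_i[Yd_i]$.

We have $\mathbb E_i[\alpha^{-|F|-|F'|}\chi_F\chi_{F'}]=\alpha^{-|F\cap F'|}$. For fixed $F$ with $|F|\le\beta$, group the sets $F'$ by $T=F\cap F'$ and use (1):

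$$\sum_{X'}\mu(X')\sum_{F'\subseteq X'}\alpha^{-|F\cap F'|}\le2^k\sum_{T\subseteq F}\big(\alpha\kappa(Q_i)\big)^{-|T|}\le4^k.$$

Hence $\mathbb E_iY^2\le8^k$. Cauchy–Schwarz and $d_i\le\beta$ now give

$$\rho_k(V_L)^2\le\rho_k(V_{i-1})^2\le8^k\beta\,\mathbb E_id_i.$$

Taking expectations and summing over $i$ yields $\mathbb E\rho_k(V_L)^2\le\beta^28^k/L\le\gamma^{2k}$.

**Returning to prediction.** Take $k$ positive bags on which $g_\nu=0$, and select one instance from each. Each selected instance has $\nu(r)<1/k$, so some target in the support of $\nu$ omits them all. That support lies in $V(Q)\subseteq V_L$. Therefore $D(g_\nu=0\mid U)^k\le\rho_k(V_L)$, and Jensen's inequality gives $\mathbb E\,D(g_\nu=0\mid U)\le\gamma$. Multiply by $\alpha$ and remove the conditioning. □

### B.3 False positives

We use Lemma 5 of Aden-Ali et al. (2024) in the following form. Suppose a deterministic rule maps each sample $S$ of $n$ i.i.d. points to a set $C(S)$ that avoids $S$ and belongs to a fixed class of VC dimension at most $\beta$. Then, for an independent point $x$ and a universal constant $c$,

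$$\mathbb E_x\big[\Pr_S(x\in C(S))^2\big]\le c\beta/n. \tag{6}$$

The next lemma is Montasser's (2026) bootstrap argument at threshold $1/k$.

**Lemma B.1 (Bootstrap false positives).** *For each fixed $E\subseteq Q_0$, the expected false-positive mass of $g_{\nu_E}$ is at most $ce^2k^2\beta/|Z|$.*

*Proof.* Condition on the bags outside $Z$, which fixes $V(E)$. Put $n=|Z|$ and fix a pool of $n+1$ labeled bags. Let $\hat\nu$ be the law of the selected target when the $n$ resampled records come from the whole pool. For each nonempty negative bag $i$, choose a member $r_i$ maximizing $\hat\nu$, and put $z_i=\hat\nu(r_i)$. For other bags put $z_i=0$.

The sets $\{i:r_i\text{ is defined and }r_i\in H\}$, for $H\in V(E)$, form a class of VC dimension at most $\beta$. The selected set avoids the resampled indices. By (6), the average of $z_i^2$ is at most $c\beta/n$.

The resampling omits index $i$ with probability at least $1/e$. So if the predictor built without bag $i$ has a false positive on that bag, then $z_i\ge1/(ek)$. This happens for at most a fraction $ce^2k^2\beta/n$ of the indices. Exchangeability of the $n$ bags in $Z$ and a test bag completes the proof. □

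### B.4 The recursive vote

*Proof of the upper bound in Theorem 3.1.* Assume $\kappa(P)>a_2$, since otherwise $C_\beta\ge a_2$ suffices. Put $a=a_3$. Choose an integer $p$ with $(3/4)^p\le1/(4a)$, and set $\gamma=3^{-p}/(4a)$ and $\varphi(x)=\max\{0,1-2x\}^p$.

**A scalar inequality.** For $x_1,x_2\in[0,1]$,

$$\varphi\Big(\frac{x_1+x_2}2\Big)\le3^p\varphi(x_1)(1-x_2)+(3/4)^p\varphi(x_2). \tag{7}$$

To check this, put $y_i=1-2x_i$ and assume $y=(y_1+y_2)/2>0$. If $y_1\le y_2/2$, then $y\le3y_2/4$. Otherwise $y_1>0$, and there are two cases:

- If $y_2\ge0$, then $y\le3y_1/2\le3y_1(1-x_2)$.
- If $y_2<0$, then $y_2\le y_1y_2$, so $y\le y_1(1-x_2)$.

Taking $p$th powers proves (7).

**False negatives.** Define $f(E,Q)=\mathbb E[h_G(A)\varphi(x_{E,Q}(A))]$, averaging over the training data and an independent $A\sim D$. Let $K=2a3^pb_\gamma$. We show by induction on $|Q|$ that

$$f(E,Q)\le K/\kappa(Q)\qquad\text{whenever }E\cup Q\subseteq Q_0\text{ and }E\text{ precedes }Q. \tag{8}$$

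This is trivial if $\kappa(Q)\le a$. Otherwise write $x_1=x_{E,Q_1}$ and $x_2=x_{E\cup Q_2,Q_3}$. Both recursive calls satisfy the hypotheses of (8).

The function $x_1$ uses only witnesses from $E\cup Q_1$ and labeled bags from $Z$. It is therefore determined by the bags outside $Q_2$. The function $x_2$ is an average, with fixed weights, of predictors $g_\nu$ with $\nu$ supported on $V(Q_2)$. Apply Lemma 5.2 to each of these predictors and to the regions $U_\lambda=\{A:h_G(A)\varphi(x_1(A))>\lambda\}$. Integrating over $\lambda\in(0,1)$ gives

$$\mathbb E\big[h_G(A)\varphi(x_1(A))(1-x_2(A))\big]\le\gamma f(E,Q_1)+b_\gamma/\kappa(Q_2).$$

By (7), the induction hypothesis and $\kappa(Q_i)\ge\kappa(Q)/a$,

$$f(E,Q)\le\frac{f(E,Q_1)+f(E\cup Q_2,Q_3)}{4a}+\frac{3^pb_\gamma}{\kappa(Q_2)}\le\frac K{2\kappa(Q)}+\frac K{2\kappa(Q)}.$$

This proves (8). A negative prediction requires $\varphi(x_{\varnothing,Q_0}(A))\ge2^{-p}$, so the expected false-negative mass is at most $2^pK/\kappa(Q_0)$.

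**False positives.** The vote $x_{\varnothing,Q_0}$ is an average, with fixed weights, of predictors covered by Lemma B.1. By Markov's inequality, the expected false-positive mass is at most $4ce^2k^2\beta/|Z|$.

Both $\kappa(Q_0)$ and $|Z|\ge\kappa(Z)$ are at least $\kappa(P)/a_2$. Adding the two errors proves the theorem. □

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 3.2.*

**Lower bounds.** Apply Proposition 4.1 with $q=2m$ and $\eta=5\epsilon\le1/2$. The error exceeds $\epsilon$ with probability at least $\theta(\eta)/2$. If $N\le\beta$ or $w<\beta$, there is no $k$-antichain. The empty blocker then gives failure probability at least $1/2$ for every $m$.

For any blocker, Harris's inequality for decreasing events gives

$$\theta(\eta)\ge\prod_{F\in\mathcal F}(1-\eta^{|F|})\ge\exp\Big(-2\sum_{F\in\mathcal F}\eta^{|F|}\Big).$$

Success therefore requires $\sum_{F\in\mathcal F}\eta^{|F|}\ge\frac14\log(1/\delta)$. The blocker of all singletons yields $m=\Omega(\epsilon^{-1}\log(1/\delta))$. For delay $w$, the $\beta$-antichains form a blocker with at most $mw^{\beta-1}$ members. This yields $m=\Omega_\beta(w^{1-\beta}\epsilon^{-\beta}\log(1/\delta))$.

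**Upper bounds.** Consider a segment of $n\ge k$ consecutive records.

For $N\ge k$ annotators, number the annotators in order of appearance and group them by residue modulo $k$. Each group holds at least $n/(4k)$ records. Choosing one uniform record from each group shows that $\kappa\ge n/(4k)$.

For delay $w\ge\beta$, put $b=\min\{w+1,n\}$ and take $\ell=\lfloor n/b\rfloor$ disjoint blocks of $b$ consecutive records. Let $X$ be a uniform $k$-subset of a uniform block. For $1\le|F|\le\beta$,

$$\Pr[F\subseteq X]\le\ell^{-1}(k/b)^{|F|}\le\big(k/(b\ell^{1/\beta})\big)^{|F|}.$$

Hence $\kappa\ge(nb^{\beta-1}/2)^{1/\beta}/k$.

By Theorem 3.1, expected error $\epsilon/40$ is attainable with $n=O_\beta(\epsilon^{-1})$ in the first protocol and $n=O_\beta(\epsilon^{-1}+w^{1-\beta}\epsilon^{-\beta})$ in the second.

Run this learner on $O(\log(1/\delta))$ consecutive segments. Given the earlier bags, the provider respects the order induced on the current segment. Each output therefore has error at most $\epsilon/4$ with conditional probability at least $9/10$. By Azuma's inequality, at least three quarters of the outputs meet this bound with probability at least $1-\delta$. Their overall majority vote then has error at most $\epsilon$. □

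*Proof of Corollary 3.3.* (a) A finite order is a union of $\beta$ chains exactly when it has no $k$-antichain (Dilworth, 1950). So $\tau$ is the smallest size of a set meeting every $k$-antichain. If $\tau=0$, the error is $1/2$.

If $\tau\ge1$, summing (1) over such a set gives $\kappa\le\tau$. A maximal family of disjoint $k$-antichains has at least $\tau/k$ members, and its uniform distribution gives $\kappa\ge(\tau/k)^{1/\beta}$. Apply Theorem 3.1.

(b) Suppose there are at least $\lambda m^k$ antichains of size $k$, with $0<\lambda\le1$. A uniform one contains a nonempty $F$ with probability at most $\lambda^{-1}m^{-|F|}$. Thus $\kappa\ge\lambda m$.

Conversely, suppose their number is $o(m^k)$ along a subsequence. The graph removal lemma says that an $m$-vertex graph with $o(m^k)$ copies of $K_k$ can be made $K_k$-free by deleting $o(m^2)$ edges (see Conlon & Fox, 2013). Applied to the incomparability graph, it gives $o(m^2)$ pairs such that every $k$-antichain contains one. Since $\beta\ge2$, condition (1) applies to pairs and gives $\kappa^2=o(m^2)$. By Theorem 3.1, the error is not $O(1/m)$. □

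## D PROOF FOR SEPARATE ANNOTATORS

*Proof of Proposition 5.3.* Fix the seed, and let $n_j$ be the size of batch $j$. Let $V_j$ consist of the targets that contain all witnesses and avoid all negative bags in batches $1,\dots,j$, with $V_0=\mathcal G$. By convention, the empty class shatters no set.

**A backward pass.** Start with $\sigma=\varnothing$ and visit $j=N,\dots,1$. We maintain that $V_j$ shatters $\sigma$ when batch $j$ is reached.

If that batch has a witness $r\notin\sigma$ such that $V_{j-1}$ shatters $\sigma\cup\{r\}$, add one such $r$ to $\sigma$ and *mark* the batch. Otherwise keep $\sigma$ and define

$$g_j(A)=0\iff\{H\in V_{j-1}:H\cap A=\varnothing\}\text{ shatters }\sigma. \tag{9}$$

Both cases preserve the invariant, so at most $\beta$ batches are marked. Return the majority vote of the predictors $g_j$ from unmarked batches, with weights $n_j$.

**Each $g_j$ is correct on batch $j$.** For a negative bag, the class in (9) contains $V_j$ and shatters $\sigma$. Suppose instead that $A$ is positive with witness $r$, but $g_j(A)=0$. Then the members of $V_{j-1}$ omitting $r$ shatter $\sigma$. So do the members of $V_j$, all of which contain $r$. Hence $r\notin\sigma$ and $V_{j-1}$ shatters $\sigma\cup\{r\}$, so the batch would have been marked.

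**Generalization.** Fix a set $I$ of at most $\beta$ record positions in distinct batches. For each batch $j$ missing $I$, define $g_j^I$ by (9), taking for $\sigma$ the witnesses at the positions of $I$ in later batches. Condition on the batches meeting $I$. Then $g_j^I$ is determined by the batches before $j$. Given those, it is correct on batch $j$ with probability at most $e^{-n_j\mathrm{err}(g_j^I)}$. Iterated conditioning gives

$$\mathbb E\prod_{j\text{ missing }I}\mathbf 1\{g_j^I\text{ is correct on batch }j\}\,e^{n_j\mathrm{err}(g_j^I)}\le1.$$

There are at most $(em/\beta)^\beta$ choices of $I$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{j\text{ unmarked}}n_j\,\mathrm{err}(g_j)\le\beta\log(em/\beta)+\log(1/\delta).$$

The unmarked batches have total size at least $m'$. The error of a weighted majority is at most twice the weighted average error, which proves the bound. □
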